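\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Beta}{Beta}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{Bayesian Adaptive Data Analysis Lower Bounds\\from Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian adaptive data analysis, a curator with $n$ samples answers $q$ adaptively chosen statistical queries for an analyst who shares his prior. Elder proved that under a Dirichlet prior, the posterior mean reaches accuracy $\eps$ with $O(\eps^{-2}\log q)$ samples, just as if the queries were fixed in advance. He suggested that other conjugate priors should behave similarly.

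We determine how far this guarantee extends to the conjugate Gaussian priors of regression. For the noiseless squared-exponential prior on an interval, it fails completely: $2n+2$ queries force error $1/2$ with probability $1-O(n^{-1/2})$. With signal variance at most $1$ and noise variance $\sigma^2\le1$, ordinary Bayesian linear regression can require $\Omega(\sigma^{-1}\eps^{-2}\log q)$ samples for large $q$. This is the worst case over all kernels and input distributions, up to a factor of $\log^2(2/\sigma)$. Finally, a curator who adds suitable noise to his labels removes the dependence on $\sigma$ and recovers the static bound up to a logarithm.
\end{abstract}

\section{Introduction}

An analyst who fits a curve to data will usually go on to ask about the residuals. Her second question depends on the answer to her first, so guarantees for questions fixed in advance do not cover it. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{dfhprr} modeled such reuse of data as a game. A curator holds $n$ independent samples from a population. An analyst submits $q$ functions with values in $[0,1]$, one at a time, and the curator estimates their population means. He wins if, with probability $1-\delta$, every estimate is within $\eps$. For static queries, $n=O(\eps^{-2}\log(q/\delta))$ is enough. An adaptive analyst who knows the population can force $n=\Omega(\sqrt q)$ in high dimension \cite{hu,su}.

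Elder \cite{challenges} removed the analyst's advantage by drawing the population from a prior known to both players. The obvious strategy for the curator is then to report posterior means. In \cite{elder}, Elder proved that this achieves the static bound under every Dirichlet prior, because the true answer to any query is $O(1/n)$-subgaussian under the posterior. Marchal and Arbel \cite{ma} later found the optimal variance proxy. Elder also conjectured the analogous concentration for four other conjugate pairs, and closed by suggesting it for ``any appropriate conjugate prior.''

The closest negative results are those of \cite{challenges}. There, priors built from parities and error-correcting codes, with size chosen according to $n$, defeat the posterior mean in $O(n)$ queries and a broad class of its obfuscations in $O(n^4\log n)$. Nissim, Stemmer and Tsfadia \cite{nst} proved a cryptographic lower bound against efficient curators when the analyst does not know the population. Cohen et al.\ \cite{cohen} showed that deterministic curators fail after $\tilde O(n)$ queries in the original game. These hard instances are all designed for the purpose. They leave open whether the posterior mean is safe under the conjugate priors in everyday use.

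Here we settle this for Gaussian regression, which includes Bayesian linear regression and Gaussian process regression. Our first example is the squared-exponential prior on $[0,1]$, observed without noise. For every data set, there is a counting query whose true answer is, up to probability $O(n^{-1/2})$, a fair coin flip between $0$ and $1$. The best variance proxy therefore tends to $1/4$, the largest possible value, and the analyst can find the query in one round. A single standard prior defeats the posterior mean at all large sample sizes.

One might expect noise to repair this, and we measure how well it does. With signal variance at most $1$ and noise variance $\sigma^2\le1$, the worst-case error of the posterior mean on $q\ge8n^2$ queries is
\[\min\left\{1,\sqrt{\frac{\log q}{\sigma n}}\right\},\]
up to a factor of $O(\log(2/\sigma))$. So the price of adaptivity, in samples, is the square root of the signal-to-noise ratio. The lower bound is a noisy real analogue of the parity example in \cite{challenges}. The upper bound assumes nothing about the dimension, the spectrum of the kernel or the input distribution.

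Section \ref{corr} expresses the subgaussian constant of any Gaussian regression posterior through its correlation kernel. Section \ref{curves} treats the squared-exponential prior, and Section \ref{noisy} proves both bounds for noisy labels. Section \ref{disc} shows that our lower bounds cannot be extended to all curators, and Section \ref{conc} lists what remains open.

\section{Correlation and Query Accuracy}\label{corr}

\begin{defn}
A \emph{Gaussian regression model} consists of a known input distribution $\mu$, a feature map $\phi$ into $\R^d$ or $\ell^2$ with $|\phi(x)|\le1$, and a noise level $\sigma\ge0$. The prior draws independent standard Gaussians $\theta_j$ and sets $g(x)=\sum_j\theta_j\phi_j(x)$. A sample is a pair $(x,y)$ with $x\sim\mu$ and $y\sim N(g(x),\sigma^2)$.
\end{defn}

This prior is conjugate. After $n$ samples, $\theta$ is again Gaussian, with covariance
\[\Sigma_n=\Big(I+\sigma^{-2}\sum_{i=1}^n\phi(x_i)\phi(x_i)^T\Big)^{-1}.\]
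When $\sigma=0$, $\Sigma_n$ is the projection orthogonal to all $\phi(x_i)$. The posterior mean answers a query $f$ with its expectation under the \emph{predictive distribution}, in which $x\sim\mu$ and $y\sim N(m_n(x),v_n(x))$. Here $m_n$ is the posterior mean of $g$ and $v_n(x)=\sigma^2+\ip{\phi(x)}{\Sigma_n\phi(x)}$. In all our models, $v_n>0$ almost everywhere. Define
\[u_n(x)=\frac{\Sigma_n^{1/2}\phi(x)}{\sqrt{v_n(x)}},\qquad\rho_n(x,x')=\ip{u_n(x)}{u_n(x')},\]
so that $|u_n|\le1$ and $\rho_n$ is the correlation between two future labels. The quantity that matters is
\[K_n=\sup_{|w|\le1}\big(\E_x|\ip w{u_n(x)}|\big)^2=\sup_s\E_{x,x'}[s(x)s(x')\rho_n(x,x')],\]
where $x,x'\sim\mu$ are independent and $s$ ranges over $\pm1$-valued functions.

A random variable $F$ is \emph{$\tau^2$-subgaussian} if $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\tau^2/2}$ for all $\lambda$. Let $F_f$ be the true answer to $f$, and let $\tau_n^2$ be the least number such that every $F_f$ is $\tau_n^2$-subgaussian under the posterior. Against the posterior mean, the data and the analyst's coins determine all the queries. So, as in \cite{elder}, the largest error $\mathcal E$ satisfies
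\begin{equation}\label{union}
\Pr[\mathcal E\ge\eps\mid\text{data}]\le2qe^{-\eps^2/(2\tau_n^2)},\qquad\E[\mathcal E\mid\text{data}]\le\tau_n\sqrt{2\log2q}.
\end{equation}

\begin{prop}\label{cut}
For every model and data set, $\dfrac{K_n}{2\pi}\le\tau_n^2\le\dfrac{\pi K_n}8$. The same holds for any other Gaussian posterior on $\theta$, with its covariance in place of $\Sigma_n$.
\end{prop}

We will use three known facts.
\begin{enumerate}
\item (\cite{cdp}, Theorem 1; a form of the Brascamp--Lieb inequality.) Let $Y$ be a centered Gaussian vector whose covariance $T$ has unit diagonal and satisfies $T\preceq\mathrm{diag}(p_1,\dots,p_N)$. Then $\E\prod_jh_j(Y_j)\le\prod_j(\E h_j(Y_j)^{p_j})^{1/p_j}$ for all measurable $h_j\ge0$.
\item (\cite{nesterov}, with semidefinite duality.) For every $T\succeq0$ there are $p_j$ with $T\preceq\mathrm{diag}(p_1,\dots,p_N)$ and $\sum_jp_j\le\frac\pi2\max_{s\in\{\pm1\}^N}s^TTs$.
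\item (Symmetrization and contraction; \cite{lt}, Lemma 6.3 and Theorem 4.12.) For independent copies $\psi_j$ of a random vector $\psi$ in a separable Hilbert space,
\begin{equation}\label{rad}
\E\sup_{|w|\le1}\Big|\frac1N\sum_{j=1}^N|\ip w{\psi_j}|-\E|\ip w\psi|\Big|^2\le\frac{16\,\E|\psi|^2}N.
\end{equation}
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{cut}]
We work under the posterior and drop the subscript $n$. The variance of $F_f$ is the covariance of $f$ on two future samples. For $f=\one\{s(x)(y-m(x))>0\}$, the Gaussian orthant formula gives
\[\Var F_f=\frac1{2\pi}\E[s(x)s(x')\arcsin\rho(x,x')]\ge\frac1{2\pi}\E[s(x)s(x')\rho(x,x')].\]
The inequality holds because $\arcsin$ has nonnegative Taylor coefficients and every power of $\rho$ is a positive semidefinite kernel. Since $\tau^2\ge\Var F_f$, the lower bound follows.

For the upper bound, fix $f$, draw $N$ future samples $(x'_j,y'_j)$ and put $f_j=f(x'_j,y'_j)$. Given their inputs, the standardized labels are Gaussian, with $T_{jj}=1$ and $T_{ij}=\rho(x'_i,x'_j)$ for $i\ne j$. Also
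\[\frac1{N^2}\max_ss^TTs\le K^{(N)}:=\frac1N+\sup_{|w|\le1}\Big(\frac1N\sum_j|\ip w{u(x'_j)}|\Big)^2.\]
Choose $p_j$ by the second fact. The first fact and Hoeffding's lemma give
\[\E\Big[\exp\Big(\frac\lambda N\sum_j(f_j-\E[f_j\mid x'_j])\Big)\,\Big|\,x'_1,\dots,x'_N\Big]\le\prod_je^{p_j\lambda^2/(8N^2)}\le e^{\pi\lambda^2K^{(N)}/16}.\]
As $N\to\infty$, the average on the left tends to $F_f-\E F_f$ almost surely, and $K^{(N)}\to K$ in probability by \eqref{rad}. Both are bounded, so we can take expectations and pass to the limit.
\end{proof}

\section{Gaussian Priors on Smooth Curves}\label{curves}

\begin{defn}
In the \emph{squared-exponential model}, $\mu$ is uniform on $[0,1]$, $\sigma=0$, and $g$ has covariance $e^{-(x-x')^2/2}$. Its features are $\phi_j(x)=e^{-x^2/2}x^j/\sqrt{j!}$ for $j\ge0$.
\end{defn}

Write $\omega(x)=\prod_{i=1}^n(x-x_i)$. Yarotsky \cite{yarotsky} showed that $v_n(x)$ equals $\omega(x)^2/n!$ up to a factor $e^{O(n)}$, so the curator learns $g$ extremely quickly. (For other drawbacks of this prior, see \cite{ko}.) We need finer information, namely the joint behavior of the signs of his errors.

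\begin{thm}\label{se}
Let $n\ge4$ and take any data set with distinct inputs. The counting query
\[f_*(x,y)=\one\{\omega(x)(y-m_n(x))>0\}\]
has posterior mean $1/2$, but its true answer lies in $\{0,1\}$ with posterior probability at least $1-1.2/\sqrt n$. In particular, $\frac14(1-1.2/\sqrt n)\le\tau_n^2\le\frac14$.
\end{thm}

The query depends on the data, so we first check that the analyst can find it.

\begin{cor}\label{seattack}
For every $n\ge4$, an analyst with $2n+2$ queries in two rounds makes the posterior mean err by $1/2$ with probability at least $1-1.2/\sqrt n$.
\end{cor}

\begin{proof}
We show that $k=2n+1$ random queries determine the data almost surely, after which she asks $f_*$. The argument is a dimension count of the kind used by Sontag \cite{sontag}.

The sorted data set $D_0$ almost surely lies in the open set $U=\{0<x_1<\dots<x_n<1\}\times\R^n$. For $w\in\R^3$ and $D\in U$, the answer to the query $(1+\cos(w_1x+w_2y+w_3))/2$ reveals
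\[a(D,w)=\int_0^1\cos(w_1x+w_2m_D(x)+w_3)\,e^{-w_2^2v_D(x)/2}\,dx,\]
which is smooth in $(D,w)$ and analytic in $w$. The function $a(D,\cdot)$ determines the predictive distribution, and hence the continuous functions $m_D$ and $v_D$. These determine $D$, since the inputs are the zeros of $v_D$ and $y_i=m_D(x_i)$. So for $D\ne D_0$, the analytic function $b(D,\cdot)=a(D,\cdot)-a(D_0,\cdot)$ is not identically zero.

The analyst picks independent standard Gaussian $w^1,\dots,w^k\in\R^3$. Suppose some $D\ne D_0$ has $b(D,w^j)=0$ for all $j$. Each of these zeros has finite order, so there are multi-indices $\alpha_j$ with
\[\partial_w^{\alpha_j}b(D,w^j)=0,\qquad\nabla_w\partial_w^{\alpha_j}b(D,w^j)\ne0\qquad(j=1,\dots,k).\]
For fixed $\alpha_1,\dots,\alpha_k$, these conditions define a submanifold of $U\times\R^{3k}$ of dimension $2n+3k-k=3k-1$. Its projection to $\R^{3k}$ has measure zero, and there are only countably many choices of multi-indices.
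\end{proof}

\begin{proof}[Proof of Theorem \ref{se}]
The prior is stationary, so we may translate the interval to make $\sum_ix_i=0$. It becomes an interval $\Lambda\subset[-1,1]$ of length $1$, and $\sum_ix_i^2\le n/4$.

The functions $z^j/\sqrt{j!}$ form an orthonormal basis of the space of entire functions with real coefficients and finite norm
\[\|G\|^2=\frac1\pi\int_{\mathbb C}|G(z)|^2e^{-|z|^2}\,dA(z).\]
The subspace vanishing at all $x_i$ has an orthonormal basis $(\omega h_j)$, with each $h_j$ entire. Under the posterior, therefore,
\[g(x)-m_n(x)=e^{-x^2/2}\omega(x)H(x),\qquad H=\sum_j\xi_jh_j,\]
for independent standard Gaussians $\xi_j$. The true answer to $f_*$ is the length of $\{x\in\Lambda:H(x)>0\}$. We will show that $H$ is unlikely to have a zero, using
\begin{equation}\label{dual}
\Var H(x)=\sup_{\|\omega h\|\le1}h(x)^2,\qquad\Var H'(x)=\sup_{\|\omega h\|\le1}h'(x)^2.
\end{equation}

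By AM--GM and $\sum_ix_i=0$, we have $|\omega(z)|^2\le(|z|^2+1/4)^n$. Thus $\|\omega\|^2\le\int_0^\infty(t+1/4)^ne^{-t}dt\le e^{1/4}n!$. Taking $h$ constant in \eqref{dual} gives
\[\Var H(x)\ge e^{-1/4}/n!.\]
In particular $H(x)$ is a nondegenerate centered Gaussian, so $f_*$ has posterior mean $1/2$.

Next, $\log|1-\zeta|\ge-\mathrm{Re}\,\zeta-|\zeta|^2$ for $|\zeta|\le1/2$. Summing this over $\zeta=x_i/z$ shows that $|\omega(z)|^2\ge e^{-1/2}|z|^{2n}$ whenever $|z|^2\ge n$. For $h=\sum_ja_jz^j$, integrating over this region gives
\[\|\omega h\|^2\ge e^{-1/2}\sum_ja_j^2\int_n^\infty t^{n+j}e^{-t}dt\ge\frac{n!}{2\sqrt e}\sum_ja_j^2n^j.\]
Here we used $\frac1{n!}\int_n^\infty t^ne^{-t}dt=\Pr[\mathrm{Poisson}(n)\le n]\ge\frac12$. This bound makes $\sum_j|h_j(z)|^2$ locally bounded on $|z|<\sqrt n$, so $H$ is almost surely analytic there. For $|x|\le1$ and $n\ge4$, Cauchy--Schwarz gives
\[h'(x)^2\le\Big(\sum_{j\ge1}j^2n^{-j}\Big)\sum_ja_j^2n^j\le\frac3n\cdot\frac{2\sqrt e}{n!}\|\omega h\|^2.\]
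Hence $\Var H'(x)/\Var H(x)\le6e^{3/4}/n<13/n$ on $\Lambda$. By Rice's formula (\cite{aw}, Theorem 3.2), the expected number of zeros of $H$ in $\Lambda$ is
\[\frac1\pi\int_\Lambda\frac{\sqrt{\Var H\Var H'-\mathrm{Cov}(H,H')^2}}{\Var H}\,dx\le\frac1\pi\sqrt{\frac{13}n}<\frac{1.2}{\sqrt n}.\]
If there is no zero, the true answer is $0$ or $1$. The bounds on $\tau_n^2$ follow from $\tau_n^2\ge\Var F_{f_*}$ and Hoeffding's lemma.
\end{proof}

\section{Gaussian Priors with Noisy Labels}\label{noisy}

Throughout this section, $0<\sigma\le1$ and $n\ge2$. All constants are universal. The \emph{linear model} in dimension $d$ has $\phi(x)=x$, with $x$ uniform on the unit sphere of $\R^d$. Its posterior mean function is the ridge regression fit.

\begin{thm}\label{lower}
Let $q\ge8n^2$, and take the linear model in dimension $d=n+\max\{2,\lceil\sigma n\rceil\}$. An analyst with at most $q$ queries in two rounds makes the posterior mean err by at least
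\[c\min\left\{1,\sqrt{\frac{\log q}{\sigma n}}\right\}\]
with probability at least $3/4$. She needs the first-round answers only to within $(\sigma/n)^C$.
\end{thm}

\begin{thm}\label{upper}
In every Gaussian regression model with noise level $\sigma$,
\[\E\tau_n^2\le\frac{C\log^2(2/\sigma)}{\sigma n}.\]
\end{thm}

Together with \eqref{union} and Markov's inequality, these give the sample complexity.

\begin{cor}
Fix $\delta\le1/2$, and let $\eps<c$ and $q\ge2$. Let $n^*$ be the least positive integer such that the posterior mean wins in every model with noise level $\sigma$ whenever $n\ge n^*$. Then
\[\Omega\left(\min\left\{\sqrt q,\frac{\log q}{\sigma\eps^2}\right\}\right)\le n^*\le O_\delta\left(\frac{\log q}{\sigma\eps^2}\log^2\frac2\sigma\right).\]
\end{cor}

\subsection{Proof of the Lower Bound}

Put $k=d-n$, so that $2\le k\le n$ and $k\ge\sigma n$. The data say nothing about $k$ directions. Our choice of $k$ ensures that these directions hold a constant fraction of the remaining uncertainty, and the analyst will search among them.

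\begin{proof}[Proof of Theorem \ref{lower}]
\emph{The posterior.} Write the posterior as $N(\hat\theta,\Sigma_n)$, and let $X$ be the matrix with rows $x_i$. Then $\Sigma_n$ is the identity on $\ker X$, and
\[\Sigma_n\succeq\frac{\sigma^2}{2n}I,\qquad\tr\Sigma_n\le k+\sigma^2\tr(XX^T)^{-1}.\]
The $i$th diagonal entry of $(XX^T)^{-1}$ is the reciprocal of the squared distance from $x_i$ to the span of the other rows. That squared distance is $\Beta(\frac{k+1}2,\frac{n-1}2)$, whose reciprocal has mean $\frac{d-2}{k-1}$. So $\E\tr\Sigma_n\le k+4\sigma^2n^2/k\le5k$. Also $\E|\hat\theta|^2\le d$. With probability at least $0.98$, then, $\tr\Sigma_n\le500k$ and $|\hat\theta|^2\le100d$. Fix such a data set.

\emph{The first round.} With $A=\hat\theta\hat\theta^T+\Sigma_n$, the predictive distribution has
\[\E[yx]=\frac{\hat\theta}d,\qquad\E[y^2xx^T]=\frac{\sigma^2}dI+\frac{2A+(\tr A)I}{d(d+2)}.\]
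Let $\eta=(\sigma/n)^C$, and let $\bar y$ be $y$ clipped to $[-B,B]$, where $B=\eta^{-1/3}$. The analyst asks for the entries of $\bar yx$ and $\bar y^2xx^T$, rescaled into $[0,1]$. This takes $d+d(d+1)/2\le4n^2\le q/2$ queries.

Clipping changes each moment by at most $\E|y|^3/B=O(d^{3/2}/B)$, and an error of $\eta$ in an answer changes it by at most $2B^2\eta$. Solving the moment equations, she obtains $\tilde\theta$ and a symmetric $\tilde\Sigma$ within $n^{O(1)}\eta^{1/3}$ of $\hat\theta$ and $\Sigma_n$. For large $C$, the matrix $\tilde\Sigma$ is positive definite, has $k$ eigenvalues at least $1/2$, and has trace at most $501k$. Since $\Sigma_n\succeq\sigma^2I/(2n)$, the formula for relative entropy between Gaussians and Pinsker's inequality give
\begin{equation}\label{tv}
d_{\rm TV}\big(N(\tilde\theta,\tilde\Sigma),N(\hat\theta,\Sigma_n)\big)\le(n/\sigma)^{O(1)}\eta^{1/3}\le c_0/\sqrt n.
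\end{equation}
We can make $c_0>0$ as small as we like by increasing $C$.

\emph{The second round.} Let $\ell=\min\{k,\lfloor\log_2(q/2)\rfloor\}$, and let $e_1,\dots,e_\ell$ be leading orthonormal eigenvectors of $\tilde\Sigma$. For each of the $2^\ell\le q/2$ vectors $w=\ell^{-1/2}\sum_i\pm e_i$, she asks
\[f_w(x,y)=\one\{\ip wx(y-\ip{\tilde\theta}x)>0\}.\]
Suppose for now that $\Delta=\theta-\tilde\theta$ is exactly $N(0,\tilde\Sigma)$. Then each true answer has mean $1/2$. For a small constant $c_1$, with probability at least $0.9$,
\[\max_w\ip w\Delta=\frac1{\sqrt\ell}\sum_{i\le\ell}|\ip{e_i}\Delta|\ge c_1\sqrt\ell,\qquad c_1\sqrt k\le|\Delta|\le\frac{\sqrt k}{c_1}.\]
The two lower bounds follow from Markov's inequality for the number of small coordinates among the leading $\ell$ and the leading $k$. The upper bound follows from the bound on the trace. On this event, the maximizing $w$ makes an angle $\pi/2-\gamma$ with $\Delta$, where $\gamma\ge c_1^2\sqrt{\ell/k}$.

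Project $x$ to a plane containing $\Delta$ and $w$, and take polar coordinates $(r,\alpha)$ with $\Delta$ at angle $0$. The angle is uniform and independent of $r$. With $\Phi$ the standard normal distribution function, set
\[G(\alpha)=\E_r\Phi(r|\Delta|\cos\alpha/\sigma)-1/2.\]
Since $G(\pi\pm\alpha)=-G(\alpha)$,
\[F_{f_w}-\frac12=\E[\mathrm{sign}\ip wx\,G(\alpha)]=\frac1\pi\int_{-\gamma}^{\pi-\gamma}G=\frac1\pi\int_{-\gamma}^\gamma G.\]
The last integrand is nonnegative. Moreover, $\Pr[r^2\ge1/d]=(1-1/d)^{(d-2)/2}\ge1/2$ and $k/d\ge\sigma/2$. So $G(\alpha)\ge\frac12(\Phi(c_1/2)-\frac12)$ for $|\alpha|\le\pi/4$, and $F_{f_w}\ge\frac12+c_2\sqrt{\ell/k}$ for a constant $c_2>0$.

Now return to the actual posterior, taking $c_0=\min\{c_2/2,0.1\}$ in \eqref{tv}. The event above still has probability at least $0.8$. Each posterior mean is within $c_0/\sqrt n\le\frac{c_2}2\sqrt{\ell/k}$ of $1/2$. The error is therefore at least $\frac{c_2}2\sqrt{\ell/k}$ with probability at least $0.98\cdot0.8>3/4$. Finally, either $\ell=k$, or else $\ell=\Omega(\log q)$ and $k\le2\sigma n$.
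\end{proof}

\subsection{Proof of the Upper Bound}

By Proposition \ref{cut}, it suffices to bound $\E K_n$. For a bounded function $b\ge0$ of the input, define
\[N(b)=\sup_{h\in\mathcal B}\E_x[b(x)|h(x)|],\qquad\mathcal B=\{\ip w{\Sigma_n^{1/2}\phi(\cdot)}:|w|\le1\}.\]
The functional $N$ is monotone and sublinear, and $K_n=N(v_n^{-1/2})^2$. The difficulty is that the weight $v_n^{-1/2}$ and the class $\mathcal B$ depend on the same samples.

We need three lemmas. The first handles weights that ignore some of the samples, and the other two control how the weight changes. An unsubscripted $\E$ averages over the data and over fresh inputs $x,x'$.

\begin{lem}\label{fresh}
If $b$ depends only on the first $k<n$ inputs, then $\E N(b)^2\le\dfrac{17\,\E[b(x)^2v_k(x)]}{n-k}$.
\end{lem}

\begin{lem}\label{slope}
For every $k\ge1$, $\E\rho_k(x,x')^2\le\dfrac{110}{\sigma k}$.
\end{lem}

\begin{lem}\label{delete}
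For every integer $1\le R\le\sigma^2n/2$, $\E K_n\le5\,\E N(v_{n-R}^{-1/2})^2$.
\end{lem}

We deduce the theorem first and then prove the lemmas.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $R_0$ be the largest power of two that is at most $n/2$. Put $R_j=2^{-j}R_0$ and $t_j=n-R_j$. Let $L$ be the first index with $R_L\le\max\{1,\sigma^2n/2\}$, so $L\le1+2\log_2(1/\sigma)$. Decompose
\[v_{t_L}^{-1/2}=\sum_{j=0}^Lb_j,\qquad b_0=v_{t_0}^{-1/2},\qquad b_j=v_{t_j}^{-1/2}-v_{t_{j-1}}^{-1/2}\ge0.\]
Lemma \ref{fresh} gives $\E N(b_0)^2\le68/n$. Gaussian conditioning gives $v_{k+1}(x)=v_k(x)(1-\rho_k(x,x_{k+1})^2)$, so for $j\ge1$,
\[b_j^2v_{t_j}=\Big(1-\sqrt{v_{t_j}/v_{t_{j-1}}}\Big)^2\le1-\frac{v_{t_j}}{v_{t_{j-1}}}\le\sum_{k=t_{j-1}}^{t_j-1}\rho_k(x,x_{k+1})^2.\]
The sum has $R_j$ terms, each with mean at most $220/(\sigma n)$ by Lemma \ref{slope}. The weight $b_j$ also ignores the last $R_j$ samples. The two factors of $R_j$ cancel in Lemma \ref{fresh}, leaving $\E N(b_j)^2=O(1/(\sigma n))$. By Minkowski's inequality,
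\[\E N(v_{t_L}^{-1/2})^2=O\left(\frac{(L+1)^2}{\sigma n}\right).\]
If $R_L\le\sigma^2n/2$, Lemma \ref{delete} finishes the proof. Otherwise $t_L=n-1$, and we add one more term $b=v_n^{-1/2}-v_{n-1}^{-1/2}$. Every $h\in\mathcal B$ has $h^2\le v_n$, so $\E N(b)^2\le\E[b^2v_n]\le\E\rho_{n-1}^2\le220/(\sigma n)$.
\end{proof}

The first lemma is a weighted relative of the low $M^*$ estimate for random sections of convex bodies \cite{ptj}.

\begin{proof}[Proof of Lemma \ref{fresh}]
Put $R=n-k$. Each $h\in\mathcal B$ has the form $\ip a\phi$ with
\[\ip a{\Sigma_k^{-1}a}+\sigma^{-2}\sum_{i>k}h(x_i)^2=\ip a{\Sigma_n^{-1}a}\le1.\]
The bound on the second term gives $\frac1R\sum_{i>k}b(x_i)|h(x_i)|\le\frac\sigma R(\sum_{i>k}b(x_i)^2)^{1/2}$. The bound on the first shows that $bh=\ip w\psi$ for some $|w|\le1$, where $\psi=b\,\Sigma_k^{1/2}\phi$. Apply \eqref{rad} to the last $R$ inputs, conditionally on the first $k$. We obtain
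\[\sqrt{\E N(b)^2}\le\frac{\sqrt{\sigma^2\E b^2}+4\sqrt{\E|\psi|^2}}{\sqrt R}.\]
Since $\sigma^2b^2+|\psi|^2=b^2v_k$, Cauchy--Schwarz completes the proof.
\end{proof}

For the other two lemmas, write $m_k(x)=\sum_{i\le k}a_{k,i}(x)y_i$. The coefficients depend only on the inputs and are permuted along with them. Given the inputs, $v_k(x)$ is the mean squared error of this prediction. The noise in the training labels contributes $\sigma^2\sum_ia_{k,i}(x)^2$ to that error, so
\begin{equation}\label{weights}
\sigma^2\sum_{i\le k}a_{k,i}(x)^2\le v_k(x).
\end{equation}

\begin{proof}[Proof of Lemma \ref{slope}]
Let $u_-=u_k\one\{v_k\le\sigma\}$ and $u_+=u_k\one\{v_k>\sigma\}$, and put $M_\pm=\E_x[u_\pm u_\pm^T]$. In terms of the Hilbert--Schmidt norm,
\[\E_{x,x'}\rho_k^2=\|M_-+M_+\|_{\rm HS}^2\le2\|M_-\|_{\rm HS}^2+2\|M_+\|_{\rm HS}^2.\]

For $M_-$, regard $x'$ as the next input $x_{k+1}$. Its label receives the coefficient $a_{k+1,k+1}(x)=\rho_k(x,x')\sqrt{v_k(x)/v_k(x')}$. Using $v_{k+1}\le v_k$, exchangeability and \eqref{weights},
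\[\E\|M_-\|_{\rm HS}^2\le\E[\rho_k(x,x')^2\one\{v_k(x')\le\sigma\}]\le\sigma\,\E\frac{a_{k+1,k+1}(x)^2}{v_{k+1}(x)}\le\frac1{\sigma(k+1)}.\]

For $M_+$, fix the data, let $\kappa=\sup_{|w|\le1}\E_x|\ip w{u_+}|$, and let $\xi$ have independent standard Gaussian coordinates. Since $|u_+|\le1$,
\[\|M_+\|_{\rm HS}^2=\E_x\ip{u_+}{M_+u_+}\le\E_x|M_+u_+|=\sqrt{\tfrac\pi2}\,\E_\xi\E_x|\ip{M_+\xi}{u_+}|\le\sqrt{\tfrac\pi2}\,\kappa\|M_+\|_{\rm HS}.\]
Thus $\|M_+\|_{\rm HS}^2\le\frac\pi2\kappa^2$. With $N$ defined for sample size $k$, we have $\kappa^2\le N(1)^2/\sigma$. The constant weight ignores all $k$ samples and $v_0\le2$, so Lemma \ref{fresh} (whose proof also covers sample size $1$) gives $\E N(1)^2\le34/k$. Altogether, $\E\rho_k^2\le(2+34\pi)/(\sigma k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{delete}]
Fix the inputs, delete a uniformly random set of $R$ samples, and let $v'$ be the resulting predictive variance. Put $p=R/n\le1/2$. Let $\zeta_i$ be $-1$ if sample $i$ is deleted and $p/(1-p)$ otherwise. The vector $\zeta$ has mean zero and covariance at most $\frac p{1-p}\frac n{n-1}I\preceq4pI$.

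The predictor $\sum_i(1+\zeta_i)a_{n,i}(x)y_i$ uses only retained labels, so its mean squared error is at least $v'(x)$. Average over $\zeta$, and use $\E y_i^2\le2$ and \eqref{weights}:
\[\E_\zeta v'(x)\le v_n(x)+8p\sum_ia_{n,i}(x)^2\le(1+8p/\sigma^2)v_n(x)\le5v_n(x).\]
By Jensen's inequality, $v_n^{-1/2}\le\sqrt5\,\E_\zeta(v')^{-1/2}$, and hence $K_n\le5\,\E_\zeta N((v')^{-1/2})^2$. The class $\mathcal B$ does not depend on the order of the samples. After averaging over the data, we may therefore take the deleted samples to be the last $R$.
\end{proof}

\section{Discussion}\label{disc}

We now ask which changes to the curator's strategy help.

\subsection{Noisy Answers and Discarded Data}

Adding independent mean-zero noise of variance at most $1$ to each answer does not avoid Theorem \ref{lower}. The analyst repeats each query $(n/\sigma)^{O(1)}$ times and averages. By Chebyshev's inequality, with probability $0.99$ the averages are within $\eta$ of the posterior means on all first-round queries and on the worst second-round query. If the average answer to that query is inaccurate, so is one of the individual answers. The lower bound thus holds with probability $2/3$, and a smaller constant, once $q\ge(n/\sigma)^{C'}$.

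In the linear model, discarding data does help. Keep $t\le d-3$ samples, and let $P$ be the projection orthogonal to their inputs. Since $\Sigma_t\preceq I$ and $v_t(x)\ge|Px|^2$, Cauchy--Schwarz gives
\[K_t\le\frac1d\,\E_x\frac1{|Px|^2}\le\frac1{d-t-2}.\]
So the curator of Theorem \ref{lower} achieves the static bound by ignoring half of his samples. This resembles the peak in the risk of interpolating least squares near $n=d$ \cite{hmrt}. Here, however, the ridge parameter is the Bayes-optimal one, and $v_n$ decreases with every sample.

\subsection{Noisy Labels}

Theorem \ref{se} applies at every sample size, so discarding data is no cure in general. What works is to add noise to the labels once, before any query is asked.

\begin{thm}\label{jitter}
Take any Gaussian regression model with $\sigma>0$, or the squared-exponential model. Let $0<\eps,\delta<1$ and $r=\lceil3\eps^{-2}\log(4q/\delta)\rceil$. If $n\ge Cr\log(r/\delta)$, the curator can win by adding independent Gaussian noise to his labels and reporting posterior means given only the perturbed data.
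\end{thm}

The noise variances solve a regularized form of Tyler's fixed-point equation \cite{tyler}. We also use Minsker's Bernstein inequality (\cite{minsker}, Theorem 3.1 in the form (3.9), and Section 3.2). Let $Y_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators, and put $V=\sum_i\E Y_i^2$. If $\|Y_i\|\le b$ and $\|V\|\le b\le1/5$, then
\[\Pr\Big[\Big\|\sum_iY_i\Big\|>\frac12\Big]\le\frac{14\tr V}be^{-3/(28b)}.\]

\begin{proof}
For a function $v$ bounded away from zero, define
\[A_v=\big(I+r\,\E_x[\phi\phi^T/v]\big)^{-1},\qquad(\mathcal Tv)(x)=\sigma^2+\ip{\phi(x)}{A_v\phi(x)}.\]
The map $\mathcal T$ is monotone, and $\mathcal Tv\le\sigma^2+1$. If a constant $t>0$ has $\mathcal Tt\ge t$, its iterates increase to a fixed point $v$, by dominated convergence. When $\sigma>0$, take $t=\sigma^2$. In the squared-exponential model,
\[\frac{(\mathcal Tt)(x)}t=\sup_{a\ne0}\frac{\ip a{\phi(x)}^2}{t|a|^2+r\,\E_{x'}\ip a{\phi(x')}^2}.\]
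The functions $\ip a\phi$ are dense in $C[0,1]$. So every point has a neighborhood on which $\ip a\phi^2>2r\,\E_{x'}\ip a{\phi(x')}^2>0$ for some $a$. By compactness, a sufficiently small $t$ works.

Put $A=A_v$ and $\psi=A^{1/2}\phi/\sqrt v$, so that $|\psi|\le1$ and $A+r\,\E\psi\psi^T=I$. The curator raises the noise variance of label $i$ from $\sigma^2$ to $nv(x_i)/r$. Given the perturbed data, the posterior covariance is
\[\Sigma=A^{1/2}\Big(I+\sum_iY_i\Big)^{-1}A^{1/2},\qquad Y_i=\frac rn\big(\psi(x_i)\psi(x_i)^T-\E\psi\psi^T\big).\]
Here $V\preceq\frac{r^2}n\E\psi\psi^T$, so Minsker's inequality applies with $b=r/n$ and $\tr V\le r^2/n$. Except with probability $14re^{-3n/(28r)}\le\delta/2$, we get $\frac23A\preceq\Sigma\preceq2A$. The predictive variance of an unperturbed label is then at least $\frac23v$, and
\[K\le\frac32\big\|\Sigma^{1/2}\E_x[\phi\phi^T/v]\Sigma^{1/2}\big\|\le\frac3{2r}\big\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\big\|\le\frac3r.\]
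The answers depend only on the perturbed data, so \eqref{union} applies to this posterior. By Proposition \ref{cut}, the remaining probability of error is at most $2qe^{-4r\eps^2/(3\pi)}\le\delta/2$.
\end{proof}

\section{Conclusion}\label{conc}

Conjugacy alone does not protect the posterior mean from an adaptive analyst. For fixed $\delta$, Elder's guarantee extends to all Gaussian regression models of bounded signal-to-noise ratio. It deteriorates with the square root of that ratio (Theorems \ref{lower} and \ref{upper}), and it can disappear altogether without noise (Theorem \ref{se}). By Theorem \ref{jitter}, a nearly static rate is still available, provided that the curator hides some of what he knows. These results limit the general suggestion at the end of \cite{elder}. They do not bear on its four specific conjectures, which concern other models.

Three questions remain. We do not know whether the factor $\log^2(2/\sigma)$ in Theorem \ref{upper} is necessary. That theorem controls only the mean of $\tau_n^2$, so the best dependence on $\delta$ is also open. Finally, Corollary \ref{seattack} uses exact answers, unlike Theorem \ref{lower}, and it would be interesting to know how little precision is enough to attack the squared-exponential prior.

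\end{document}
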